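# The Value of Knowing the Horizon in Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising multi-armed bandit (RMAB), an arm pays more the more it has been pulled, so the best arm depends on the horizon $T$. How much regret does a learner save by knowing $T$? We answer this question for all policies, up to universal constants. Suppose that the learner knows only a set of possible horizons. Consider any class of concave rising instances in which an arm may face stationary rivals, with any number of arms and any noise. The best non-decreasing regret guarantee is then the larger of two terms: the known-horizon minimax regret up to $T$, and the reward that one arm can defer from an earlier possible horizon to $T$. The second term is explicit and involves neither the noise nor the number of arms.

The upper bound is a black-box reduction that replays a horizon-aware policy on stored rewards. For a completely unknown horizon it needs no concavity, and it holds instance by instance at a logarithmic cost, which we prove necessary. It follows that knowing the horizon is worth only a constant factor on every class defined by upper bounds on growth. On power-law learning curves it is worth a polynomial factor, which we determine.

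## 1 Introduction

Rising bandits describe the allocation of a budget among options that improve with use, such as models under training (Heidari et al., 2016; Metelli et al., 2022). An option that starts slowly deserves the budget only if enough rounds remain. One therefore expects the horizon to matter more here than in a stationary bandit.

Song et al. (2026) set out to measure this benefit. They introduced the horizon-aware algorithm CURE-UCB and compared it with the horizon-agnostic R-ed-UCB on noiseless Linear-Then-Flat (LTF) instances. There CURE-UCB is never worse, and it can have regret $O(1)$ where R-ed-UCB has $\Omega(T)$. However, a gap between two algorithms may reflect a weakness of one of them. To measure the value of the horizon itself, one must compare the best policy that knows it with the best policy that does not.

A simple example shows one cost of ignorance. Let $\bar\mu(n)$ be the average of the first $n$ mean rewards of an arm, and suppose that the horizon is either $t$ or $T>t$. Add a stationary rival whose mean lies halfway between $\bar\mu(t)$ and $\bar\mu(T)$. Each of the first $t$ pulls is then a mistake for one of the two horizons. Every policy thus has regret of order at least
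$$t\,\bigl(\bar\mu(T)-\bar\mu(t)\bigr)$$
at one of them. We call this quantity the *deferred reward*.

This cost arises even when the learner knows the instance. A learner that must also explore many noisy arms might be expected to pay more, since it cannot tune its exploration to $T$. We prove that, in the minimax sense, it pays no more than a constant factor on top of this cost and the known-horizon regret. For a completely unknown horizon, the result reads
$$\text{optimal anytime regret}\;\asymp\;\text{known-horizon minimax regret}\;+\;\sup_{\mu}\sum_{n=1}^{T}\bigl|\mu(n)-\bar\mu(T)\bigr|,$$
where the supremum runs over the reward curves of the class and the constants are universal.

The contributions are the following.

- We give REPLAY, which converts any horizon-aware algorithm into one that needs partial or no knowledge of the horizon (Section 4).
- We characterize the optimal regret for an arbitrary set of possible horizons, by matching upper and lower bounds (Section 5.1).
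- We bound the value of the horizon on every individual instance, with an optimal logarithmic factor (Section 5.2).
- We show that the horizon is worth a constant factor whenever arms may stop improving without warning (Section 5.3). For power-law curves we obtain tight rates that are polynomially separated, for example $T^{9/14}$ with the horizon and $T^{9/10}$ without it (Section 5.4).

## 2 Related work

Heidari et al. (2016) introduced the model and showed that playing one arm throughout is optimal. Metelli et al. (2022), Fiandri et al. (2024) and Song et al. (2026) bound the regret through the cumulative increment $\Upsilon(T,q)=\sum_{n\le T}\max_i\gamma_i(n)^q$, where $\gamma_i(n)$ is the $n$-th increment of arm $i$. Song et al. extend the lower bound of Fiandri et al. to known horizons. These bounds do not separate horizon-aware from horizon-agnostic policies.

The closest lower bound is due to Amichay and Mansour (2025). For linear curves they prove regret $\tilde\Theta(K^{3/5}T^{4/5})$ with a known horizon and $\Omega(T)$ without it. Their example sets a linear arm against a constant one, and our lower bound extends that argument to arbitrary curves and horizons. Our main new result is the converse. For the competitive ratio on noiseless concave instances (Patil et al., 2023; Blum and Ravichandran, 2025), Li (2026) shows that an unknown horizon costs a constant factor. That criterion allows linear regret, so it does not decide our question. Cella et al. (2020) study power-law curves with a known common exponent and measure the final performance of the selected arm. We allow unknown, unequal exponents and measure cumulative regret.

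The usual way to remove a horizon is the doubling trick (Auer et al., 1995; Besson and Kaufmann, 2018). Section 4 explains why its analysis does not carry over to rising arms. We do use two familiar devices: doubling a cost bound instead of time (Chrobak and Kenyon-Mathieu, 2006), and drawing the rewards of each arm in advance (Lattimore and Szepesvári, 2020, Section 4.6).

## 3 Problem Formulation

There are $K\ge2$ arms. An instance $\nu$ specifies a distribution $D_i(n)$ for the $n$-th pull of each arm $i$. Its mean $\mu_i(n)$ lies in $[0,1]$, and $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)\ge0$. We view the rewards as a table of independent variables $X_i(n)\sim D_i(n)$, where the $n$-th pull of arm $i$ reads the *cell* $(i,n)$. No tail condition is imposed.

A *policy* chooses an arm in every round from its past observations and a private random seed. We write $N_i(t)$ for its number of pulls of arm $i$ in the first $t$ rounds. A *horizon-aware algorithm* is a family $(\pi_T)_{T\ge1}$ of policies, with $\pi_T$ evaluated at round $T$. We say explicitly when the following assumption is used.

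**Assumption 3.1 (Concavity).** For every arm $i$, the increment $\gamma_i(n)$ is non-increasing in $n$.

**Regret minimization.** Let
$$\bar\mu_i(n):=\frac1n\sum_{l=1}^n\mu_i(l),\qquad m(T):=\max_i\bar\mu_i(T),\qquad \Delta_i(T):=m(T)-\bar\mu_i(T).$$
The expected reward $V_\nu(\pi,T)$ equals the expected sum of the means of the cells read in $T$ rounds. The regret is $Reg_\nu(\pi,T):=T\,m(T)-V_\nu(\pi,T)$. For $0\le t\le T$, the deferred reward of arm $i$ is
$$w_i(t,T):=\sum_{l=1}^t\bigl(\bar\mu_i(T)-\mu_i(l)\bigr)=t\bigl(\bar\mu_i(T)-\bar\mu_i(t)\bigr).$$
It vanishes at $t=0$ and $t=T$. Because $\mu_i$ is non-decreasing, $w_i$ is non-negative, concave in $t$, and non-decreasing in $T$.

**Proposition 3.2 (Regret decomposition).** *For pull counts $n=(n_i)$ with $\sum_in_i=T$,*
$$\mathrm{reg}(n):=T\,m(T)-\sum_i\sum_{l\le n_i}\mu_i(l)=\sum_i\bigl[n_i\Delta_i(T)+w_i(n_i,T)\bigr].\tag{1}$$

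The identity follows by expanding the right side, and $Reg_\nu(\pi,T)=\mathbb E\,\mathrm{reg}(N(T))$. All its terms are non-negative. It therefore recovers the optimality of a single arm (Heidari et al., 2016) and the bound $Reg_\nu(\pi,T)\ge\sum_i\Delta_i(T)\,\mathbb EN_i(T)$ (Fiandri et al., 2024).

**Knowledge of the horizon.** The learner knows that the instance belongs to a nonempty class $\mathcal C$ and that the horizon belongs to a nonempty set $\mathcal T\subseteq\mathbb N=\{1,2,\dots\}$. A known horizon corresponds to $\mathcal T=\{T\}$, and an unknown one to $\mathcal T=\mathbb N$. We require that the class not rule out stationary arms.

**Assumption 3.3 (Stationary rivals).** For every $\nu\in\mathcal C$, arm $i$ and $c\in(0,1)$, the class contains an instance in which arm $i$ has the same means as in $\nu$ and every other arm has constant mean $c$.

**Definition 3.4.** Let $W_\nu(t,T):=\max_iw_i(t,T)$ and $W(t,T):=\sup_{\nu\in\mathcal C}W_\nu(t,T)$. The known-horizon minimax regret is $R^*(T):=\inf_\pi\sup_{\nu\in\mathcal C}Reg_\nu(\pi,T)$. For $T\in\mathcal T$, set
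$$\Phi_{\mathcal T}(T):=\max_{t\in\mathcal T,\ t\le T}\ \max\{R^*(t),\,W(t,T)\}.$$

The function $\Phi_{\mathcal T}$ is non-decreasing. We also use
$$S_\nu(T):=\max_{t\le T}W_\nu(t,T)=\max_i\sum_{l=1}^T\bigl[\mu_i(l)-\bar\mu_i(T)\bigr]_+=\frac12\max_i\sum_{l=1}^T\bigl|\mu_i(l)-\bar\mu_i(T)\bigr|\tag{2}$$
and $S(T):=\sup_{\nu\in\mathcal C}S_\nu(T)$. The equalities hold because the terms $\bar\mu_i(T)-\mu_i(l)$ are non-increasing in $l$ and sum to zero.

## 4 Algorithm

REPLAY works in stages. In stage $j$ it simulates the policy designed for an *anchor* horizon $A_j$, starting from an empty history. It answers requests from stored rewards whenever it can, and pulls an arm only when the requested cell is unread.

A stage may last beyond its anchor, so we extend each $\pi_A$ to a policy $\pi_A^+$. This policy follows $\pi_A$ for $A$ rounds, draws an arm $i$ with probability $N_i(A)/A$, and plays that arm forever.

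> **Algorithm 1: REPLAY, denoted $\pi^{\mathrm{rep}}$**
>
> **Input:** policies $(\pi_A)$, anchors $A_1,A_2,\dots$, and end times $0=B_0<B_1<B_2<\cdots$.
>
> **For** $j=1,2,\dots$:
> 1. Start a copy of $\pi^+_{A_j}$ with a fresh seed, an empty history, and counters $n_i=0$.
> 2. **While** fewer than $B_j$ real rounds have been played:
>    - Ask the copy for an arm $i$, and increase $n_i$ by one.
>    - If $X_i(n_i)$ is not stored, pull arm $i$ and store the reward as $X_i(n_i)$.
>    - Return $X_i(n_i)$ to the copy.

### 4.1 The Schedule

Let $G:\mathcal T\to(0,\infty)$ be a non-decreasing target bound, where either $\mathcal T$ is finite or $G$ is unbounded. Define
$$\begin{aligned}F_j&:=\min\{t\in\mathcal T:t>B_{j-1}\},\\ A_j&:=\max\{t\in\mathcal T:G(t)\le2G(F_j)\},\\ B_j&:=\max\{t\in\mathcal T:t\le2A_j\}.\end{aligned}\tag{3}$$
When $\mathcal T$ is exhausted, the last stage continues forever. The three quantities have the following roles.

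1. $F_j$ is the first horizon for which stage $j$ is responsible.
2. $A_j$ looks as far ahead as possible while at most doubling the target.
3. $B_j$ postpones the next switch. A switch can cost far more than the reward deferred between two nearby horizons, so nearby horizons must share a policy.

**Remark: Comparison with the doubling trick.** Restarting an algorithm does not reset the arms. The restarted algorithm would face shifted curves, which may lie outside $\mathcal C$, and its guarantee would concern a different benchmark. A replayed policy sees the original instance with exactly the right distribution. What remains is to bound the costs of stopping it early, running it late, and switching to it. We charge all three to its known-horizon regret and to deferred reward.

## 5 Analysis

We first characterize the optimal regret (Section 5.1) and give its instance-wise counterpart (Section 5.2). We then apply the characterization to two kinds of classes (Sections 5.3 and 5.4).

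### 5.1 Optimal Regret under Any Knowledge of the Horizon

**Theorem 5.1 (The value of the horizon).** *Let $\mathcal C$ be a class of concave instances satisfying Assumption 3.3, and let $\mathcal T\subseteq\mathbb N$.*

*(i) Every policy $\pi$ satisfies, for every $T\in\mathcal T$,*
$$\max_{t\in\mathcal T,\ t\le T}\ \sup_{\nu\in\mathcal C}Reg_\nu(\pi,t)\ \ge\ \tfrac14\,\Phi_{\mathcal T}(T).$$

*(ii) If $\mathcal T$ is finite or $\Phi_{\mathcal T}$ is unbounded, one instantiation of REPLAY satisfies, simultaneously for all $T\in\mathcal T$,*
$$\max_{t\in\mathcal T,\ t\le T}\ \sup_{\nu\in\mathcal C}Reg_\nu(\pi^{\mathrm{rep}},t)\ \le\ 52\,\Phi_{\mathcal T}(T).$$

*(iii) If $\mathcal T$ is $\mathbb N$ or $\{1,\dots,T_{\max}\}$, both statements hold without concavity, with $13$ in place of $52$. In this case*
$$\tfrac12\bigl(R^*(T)+S(T)\bigr)\le\Phi_{\mathcal T}(T)\le R^*(T)+2S(T).$$

Thus $\Phi_{\mathcal T}$ is, up to universal constants, the smallest non-decreasing regret bound that a policy can guarantee on $\mathcal T$. The condition in (ii) is mild. For example, $R^*(T)=\Omega(\sqrt T)$ as soon as $\mathcal C$ contains the stationary unit-variance Gaussian bandits. The proof is in Appendix B.

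The theorem has three consequences.

- **Learning and horizon uncertainty contribute separately.** The noise and the number of arms enter only through $R^*$. The added cost is that of a single arm.
- **Two horizons suffice.** Since $\Phi_{\mathcal T}(T)=\max_{t\in\mathcal T,\,t\le T}\Phi_{\{t,T\}}(T)$, serving all possible horizons is no harder than serving the worst pair.
- **Only earlier horizons matter.** The value $\Phi_{\mathcal T}(T)$ depends only on $\mathcal T\cap[1,T]$. An upper bound on the horizon does not improve the rate, whereas a promise that play will not stop early can.

### 5.2 Instance-wise Guarantees

A horizon-aware algorithm may do much better on some instances than in the worst case. The next result transfers these guarantees too. It assumes neither concavity nor a class.

**Theorem 5.2 (Instance-wise reduction).** *Run REPLAY with any horizon-aware algorithm $(\pi_T)$, any increasing anchors, and $B_j=A_j$. For every instance $\nu$, every $J$ and every $T\le A_J$,*
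$$Reg_\nu(\pi^{\mathrm{rep}},T)\le\sum_{j=1}^J\Bigl[Reg_\nu(\pi_{A_j},A_j)+2S_\nu(A_j)\Bigr].$$

Write $\Psi_\nu(T):=\max_{t\le T}Reg_\nu(\pi_t,t)+S_\nu(T)$. The parameter-free choice $A_j=2^j$ gives, for $T\ge2$,
$$Reg_\nu(\pi^{\mathrm{rep}},T)\le2\lceil\log_2T\rceil\,\Psi_\nu(2T).\tag{4}$$
If $\Psi_\nu(t)\le ct^\beta$ for all $t$ and some $\beta>0$, the sum is geometric. The same policy then has regret $O_\beta(cT^\beta)$ without knowing $c$ or $\beta$.

The term $S_\nu$ is necessary. On the instance used for Theorem 5.1(i), a horizon-aware algorithm tailored to that instance has zero regret, while every single policy pays $S_\nu(T)/4$ at some horizon. The logarithm in (4) is also necessary, for every policy.

**Proposition 5.3 (The logarithm is necessary).** *For every integer $L\ge4$, there are $L+1$ two-armed stochastic LTF instances and a horizon-aware algorithm with the following property. Every policy $\pi$ has, on one of these instances $\nu$ and for some $T\le8^L$,*
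$$Reg_\nu(\pi,T)\ge\frac L{76}\bigl(1+\Psi_\nu(2T)\bigr).$$

Here LTF means $\mu_i(n)=\min\{b_i,a_in\}$. The proofs are in Appendices C and D.

### 5.3 When the Horizon Is Worth a Constant Factor

Call $\mathcal C$ *closed under plateaus* if, for every $\nu\in\mathcal C$, arm $i$ and $n\ge1$, replacing $D_i(l)$ by $D_i(n)$ for all $l>n$ gives another member of $\mathcal C$. In such a class, any arm may stop improving without warning.

**Theorem 5.4.** *Let $\mathcal C$ be closed under plateaus and satisfy Assumption 3.3. Concavity is not required. Then $S(T)\le4R^*(T)$. Consequently, for every $T_{\max}$, a single policy satisfies*
$$\sup_{\nu\in\mathcal C}Reg_\nu(\pi,T)\le117\,R^*(T)\qquad\text{for all }T\le T_{\max}.$$
*If $R^*$ is unbounded, a single policy satisfies this for all $T$.*

Neither closure operation increases an increment. Hence, for any fixed additive noise law, the theorem covers the concave instances with $\Upsilon(n,q)$ below a given function of $n$, those with $\gamma_i(n)$ below a given envelope, and the LTF instances with bounded saturation times. On none of these classes can a horizon-aware algorithm have a better minimax rate than an anytime one.

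This is consistent with the $O(1)$ versus $\Omega(T)$ example of Song et al. (2026). That example has $S_\nu(T)=\Omega(T)$, so any such class containing it has linear minimax regret even when $T$ is known. The proof is in Appendix E.

### 5.4 When the Horizon Is Worth a Polynomial Factor

The horizon becomes valuable when curves can be extrapolated. We consider power laws, a standard description of learning curves (Kaplan et al., 2020).

**Definition 5.5 (Power-law instances).** Fix $\rho\in(0,1/2)$. The class $\mathcal P_\rho$ consists of the instances with unit-variance Gaussian rewards and
$$\bar\mu_i(n)=b_i-a_in^{-\alpha_i},\qquad0\le a_i\le b_i\le1,\quad\rho\le\alpha_i<1.$$
The parameters $a_i,b_i,\alpha_i$ are unknown and may differ between arms.

**Theorem 5.6 (Tight rates for power laws).** *For $\mathcal P_\rho$ and $T\ge K$,*
$$R^*(T)\asymp K^{\frac1{3-2\rho}}\,T^{\frac{2-2\rho}{3-2\rho}}.$$
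*If the learner knows only that the horizon is at least $H$, so that $\mathcal T=\{H,H+1,\dots\}$, then Theorem 5.1 applies and, for $T\ge\max\{K,H\}$,*
$$\Phi_{\mathcal T}(T)\asymp K^{\frac1{3-2\rho}}\,T^{\frac{2-2\rho}{3-2\rho}}+\Bigl(1-\frac HT\Bigr)T^{1-\rho}.$$
*The constants depend only on $\rho$.*

For fixed $K$ and $\rho=1/10$, the optimal rate is $T^{9/14}$ with the horizon and $T^{9/10}$ without it. Knowing $T$ to within one percent does not improve the exponent. The full benefit requires relative accuracy $O(T^{-9/35})$. As $\rho\to0$, the two exponents tend to $2/3$ and $1$.

The value of the horizon is usually explained by the dependence of the optimal arm on $T$. With noise, the same gap appears even when this dependence is absent.

**Proposition 5.7 (Separation without crossing curves).** *Consider the instances of $\mathcal P_\rho$ with $K=2$, $a_1=a_2=1/2$ and $\alpha_1=\alpha_2=\rho$. In each of them, one arm is optimal at every horizon. Nevertheless, no single policy has worst-case regret $O(T^\beta)$ on these instances for any $\beta<1-\rho$.*

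The reason is that a policy with such regret cannot afford to keep changing its main arm. It must make a permanent choice from finitely many samples. The proofs are in Appendices F and G.

## 6 Conclusion

In rising bandits, the minimax cost of not knowing the horizon is the deferred reward, up to universal constants. When arms may plateau without warning, a horizon-aware learner already pays this amount. When curves can be extrapolated, knowing the horizon can improve the exponent.

The results are theoretical and have three limitations. The general characterization is relative to $R^*$, which must still be determined for each class. Arbitrary horizon sets require concavity in our proof. Finally, we have not optimized the constants.

## A Appendix

Appendices B–G prove the results of Section 5 in order. Appendix H states and proves the four lemmas behind the reduction.

For a cell $z=(i,n)$ we write $\mu(z):=\mu_i(n)$, and for a set of cells, $\mu(Z):=\sum_{z\in Z}\mu(z)$. We also write $d_i(T):=\mu_i(T)-\bar\mu_i(T)\ge0$.

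We use two facts repeatedly. First, $m$ is non-decreasing, and considering an arm that is optimal at $T$ gives
$$t\bigl(m(T)-m(t)\bigr)\le W_\nu(t,T)\qquad(1\le t\le T).\tag{5}$$
Second, the event $\{N_i(T)\le n\}$ is determined by the seed, the first $n$ cells of arm $i$, and the cells of the other arms.

## B Proof of Theorem 5.1

**Part (i).** By definition, $\sup_\nu Reg_\nu(\pi,t)\ge R^*(t)$ for each $t$. It remains to treat $W$. Fix $t<T$ in $\mathcal T$, an instance in $\mathcal C$, and an arm $i$ with $w_i(t,T)>0$. Put
$$\delta:=\tfrac12\bigl(\bar\mu_i(T)-\bar\mu_i(t)\bigr),\qquad c:=\bar\mu_i(t)+\delta\in(0,1).$$
Let $\nu'\in\mathcal C$ be the instance given by Assumption 3.3. At horizon $t$, arm $i$ has gap $\delta$. At horizon $T$, every other arm has gap $\delta$. By (1),
$$Reg_{\nu'}(\pi,t)\ge\delta\,\mathbb EN_i(t),\qquad Reg_{\nu'}(\pi,T)\ge\delta\,\mathbb E[T-N_i(T)]\ge\delta\,\mathbb E[t-N_i(t)].$$
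The two regrets sum to at least $\delta t=w_i(t,T)/2$, so one of them is at least $w_i(t,T)/4$. Taking suprema proves (i). Concavity was not used.

**Part (ii).** Applying Assumption 3.3 twice gives, for each $i\in\{1,2\}$, an instance in which arm $i$ has constant mean $2/3$ and the others have constant mean $1/3$. The first pull is wrong with probability at least $1/2$ in one of these two instances. Hence $R^*(T)\ge1/6$.

Set $G:=\frac{52}{51}\Phi_{\mathcal T}$. Since $G(T)>R^*(T)$, we can choose policies $\pi_T$ such that, for all $t\le T$ in $\mathcal T$,
$$\sup_{\nu\in\mathcal C}Reg_\nu(\pi_T,T)\le G(T),\qquad W(t,T)\le G(T).$$
Run REPLAY with the schedule (3). Its definition gives
$$F_j\le A_j\le B_j\le2A_j<F_{j+1},\qquad G(A_j)\le2G(F_j)<G(F_{j+1}).\tag{6}$$
Fix $\nu\in\mathcal C$ and $T\in\mathcal T$, and let $j$ be the stage with $F_j\le T\le B_j$.

*Regret of the simulated policy.* If $T\le A_j$, Lemma H.3 gives
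$$Reg_\nu(\pi^+_{A_j},T)\le3G(A_j)+3W(T,A_j)\le6G(A_j)\le12G(F_j)\le12G(T).$$
If $A_j<T\le2A_j$, Lemma H.4 gives the bound $2\bigl(G(A_j)+W(A_j,T)\bigr)\le4G(T)$.

*Cost of the switch.* Suppose $j\ge2$, and put $s=B_{j-1}$ and $A=A_{j-1}$. Both lie in $\mathcal T$, and $s\le2A<T$ by (6). Lemma H.2 gives $A\,d_i(T)\le2w_i(A,T)$. For every arm $i$, therefore,
$$s\bigl(\mu_i(T)-m(s)\bigr)\le w_i(s,T)+s\,d_i(T)\le w_i(s,T)+4w_i(A,T)\le5G(T).$$

*Summing over stages.* Lemma H.1 now yields
$$Reg_\nu(\pi^{\mathrm{rep}},T)\le17G(T)+Reg_\nu(\pi^{\mathrm{rep}},B_{j-1}),$$
where the last term is zero for $j=1$. The same inequality applies at $B_{j-1},\dots,B_1$. By (6), $G(B_l)\le G(F_{l+1})\le2^{l+1-j}G(T)$ for $l<j$. Hence
$$Reg_\nu(\pi^{\mathrm{rep}},T)\le17\Bigl(G(T)+\sum_{l=1}^{j-1}G(B_l)\Bigr)\le51G(T)=52\,\Phi_{\mathcal T}(T).$$
Since $\Phi_{\mathcal T}$ is non-decreasing, (ii) follows.

**Part (iii).** Keep $G$ and $(\pi_T)$, and replace the last line of (3) by $B_j:=A_j$. The inequalities $G(A_j)\le2G(F_j)<G(F_{j+1})$ still hold. Since $\mathcal T$ is an initial segment, $S(A_j)\le G(A_j)$. For $T$ in stage $J$, Theorem 5.2 gives
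$$Reg_\nu(\pi^{\mathrm{rep}},T)\le3\sum_{j\le J}G(A_j)\le6\sum_{j\le J}G(F_j)\le12G(T)\le13\,\Phi_{\mathcal T}(T).$$
Theorem 5.2 with $J=1$ and $A_1=T$ also shows that $R^*(t)\le R^*(T)+2S(T)$ for $t\le T$. Together with $\Phi_{\mathcal T}(T)\ge\max\{R^*(T),S(T)\}$, this proves the remaining inequalities. ∎

## C Proof of Theorem 5.2

Let $Z_j$ be the set of the first $A_j$ cells that the copy in stage $j$ would read. Write $A=A_j$, and let $n_i$ be the number of cells of arm $i$ in $Z_j$. The sequence $[\mu_i(l)-\bar\mu_i(A)]_+$ is non-decreasing in $l$, so (2) gives
$$\sum_{l\le n_i}\bigl[\mu_i(l)-m(A)\bigr]_+\le\sum_{l\le n_i}\bigl[\mu_i(l)-\bar\mu_i(A)\bigr]_+\le\frac{n_i}A\,S_\nu(A).$$
Summing over $i$ and using $[x]_+=x+[-x]_+$, we obtain
$$\sum_{z\in Z_j}\bigl[m(A_j)-\mu(z)\bigr]_+\le\mathrm{reg}(n)+S_\nu(A_j).\tag{7}$$
Here $\mathbb E\,\mathrm{reg}(n)=Reg_\nu(\pi_{A_j},A_j)$.

By Lemma H.1, the cells read in the real rounds of stage $j$ are distinct members of $Z_j$. For $j\le J$, each such cell $z$ satisfies
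$$m(T)-\mu(z)\le\bigl(m(A_J)-m(A_j)\bigr)+\bigl[m(A_j)-\mu(z)\bigr]_+.$$
The right side is non-negative, so we may sum it over all rounds up to $A_J\ge T$. The second terms are bounded by (7). With $A_0=0$, summation by parts and (5) bound the first terms by
$$\sum_{j=1}^J(A_j-A_{j-1})\bigl(m(A_J)-m(A_j)\bigr)=\sum_{j=1}^{J-1}A_j\bigl(m(A_{j+1})-m(A_j)\bigr)\le\sum_{j=2}^JS_\nu(A_j).$$
Taking expectations completes the proof. ∎

## D Proof of Proposition 5.3

**Construction.** Arm 1 always pays $1/2$. Arm 2 has means $\min\{b,n/L^2\}$ and is deterministic after its first pull. Its first reward is $L^{-2}(1+\varepsilon/U)$, where $U$ is a positive integer and $\varepsilon$ is an independent fair sign. This reward reveals $U$.

- In $\nu_k$, for $1\le k\le L$, we set $b=1/L$ and $U=k$.
- In $\nu_0$, we set $b=1$ and $\mathbb P(U=k)=2^{-k}$ for all $k\ge1$.

Let $t_k:=2^{k+2}L^2$, and note that $t_L\le8^L$.

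**The horizon-aware algorithm.** The policy $\pi_t$ pulls arm 2 once. It then plays arm 2 if $t>2t_U$, and arm 1 otherwise. In every instance, $S_\nu(t)\le\sum_n(b-\mu_2(n))$.

On $\nu_k$ with $k\ge1$, the regret is at most $1/2$ for $t\le2t_k$, and $S_{\nu_k}\le1$. Hence $1+\Psi_{\nu_k}(2t_k)\le3$.

On $\nu_0$ we have $\mathbb P(2^U\ge x)\le2/x$ for all $x>0$. The regret at any horizon $t$ is therefore at most $L^2+t\,\mathbb P(2t_U\ge t)\le17L^2$. Since $S_{\nu_0}\le L^2$, we get $1+\Psi_{\nu_0}(t)\le19L^2$ for all $t$.

**An arbitrary policy.** If $Reg_{\nu_k}(\pi,t_k)>L/8$ for some $k\ge1$, the claim holds. Suppose otherwise. Each pull of arm 2 in $\nu_k$ costs at least $1/4$, so Markov's inequality gives $\mathbb P_{\nu_k}(N_2(t_k)\le L)\ge1/2$.

Conditionally on $U=k$, the first $L$ cells of arm 2 have the same law in $\nu_0$ as in $\nu_k$. Since $t_k-L\ge t_k/2$,
$$\mathbb P_{\nu_0}\bigl(N_1(t_k)\ge t_k/2\mid U=k\bigr)\ge\tfrac12.$$
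At $T=t_L$, arm 1 has gap at least $1/4$ in $\nu_0$. By (1),
$$Reg_{\nu_0}(\pi,T)\ge\frac14\sum_{k=1}^L2^{-k}\cdot\frac12\cdot\frac{t_k}2=\frac{L^3}4\ge\frac L{76}\bigl(1+\Psi_{\nu_0}(2T)\bigr).\qquad∎$$

## E Proof of Theorem 5.4

We apply the familiar comparison of a growing arm with its plateau (Fiandri et al., 2024; Blum and Ravichandran, 2025) to an arbitrary curve.

Fix an instance in $\mathcal C$ and an arm $i$ with $s:=\max_{t\le T}w_i(t,T)>0$. Let $n\le T$ be the last index with $\mu_i(n)\le\bar\mu_i(T)$, so that $w_i(n,T)=s$. Put $c:=\bar\mu_i(T)-s/(2T)$. Since $0<s\le T\bar\mu_i(T)$, we have $c\in(0,1)$.

Let $\nu'$ be given by Assumption 3.3, and obtain $\nu''$ from $\nu'$ by making arm $i$ plateau after pull $n$. Fix a policy and write $N=N_i(T)$. The event $\{N\le n\}$ has the same probability in both instances.

If $N\le n$ in $\nu'$, concavity of $w_i(\cdot,T)$ gives $w_i(N,T)\ge Ns/n\ge Ns/T$. By (1),
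$$\mathrm{reg}\ge(T-N)\frac s{2T}+\frac{Ns}T\ge\frac s2.$$
If $N>n$ in $\nu''$, compare with playing a stationary arm throughout. Since $\mu_i(n)\le\bar\mu_i(T)$,
$$\mathrm{reg}\ge\sum_{l\le N}\bigl(c-\mu_i(\min\{l,n\})\bigr)\ge s-\frac{Ns}{2T}\ge\frac s2.$$
As $\mathrm{reg}$ is always non-negative, the two expected regrets sum to at least $s/2$. Hence $R^*(T)\ge s/4$, and so $S(T)\le4R^*(T)$.

Theorem 5.1(iii) now gives $\Phi_{\mathcal T}(T)\le9R^*(T)$, and a policy with regret at most $13\cdot9\,R^*(T)$. ∎

## F Proof of Theorem 5.6

In this section, $\lesssim$ and $\asymp$ hide constants that depend only on $\rho$.

**Deferred reward.** We have $\mu_i(n)=b_i-a_i(1-\alpha_i)\int_{n-1}^nx^{-\alpha_i}dx$. This sequence is non-decreasing and concave, with values in $[0,1]$. Taking $a_i=0$ gives the stationary arms, so Assumptions 3.1 and 3.3 hold.

For $x\in[0,1]$ and $\alpha\in(0,1)$, we have $\alpha(1-x)\le1-x^\alpha\le1-x$. Since $w_i(t,T)=a_it^{1-\alpha_i}(1-(t/T)^{\alpha_i})$, it follows that
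$$a_i\alpha_i\,t^{1-\alpha_i}\Bigl(1-\frac tT\Bigr)\le w_i(t,T)\le t^{1-\rho}\Bigl(1-\frac tT\Bigr).\tag{8}$$
Thus $W(t,T)\asymp t^{1-\rho}(1-t/T)$. The maximum over $H\le t\le T$ has order $(1-H/T)T^{1-\rho}$; for the lower bound, take $t=\max\{H,\lfloor T/2\rfloor\}$.

It remains to determine $R^*$. Put
$$M:=(T/K)^{2/(3-2\rho)},\qquad Q:=KM^{1-\rho}=T/\sqrt M=K^{\frac1{3-2\rho}}T^{\frac{2-2\rho}{3-2\rho}}.$$
We prove $R^*(T)\gtrsim Q$ for $T\ge K$, and $R^*(T)\lesssim Q$ for all $T$. Since $Q$ increases with $T$, both claims of the theorem follow.

**Lower bound.** Here $1\le M\le T/K\le T/2$. Let every arm have $a_i=b_i=1/2$ and $\alpha_i=\rho$. By (8),
$$w_i(n,T)\ge\frac\rho4\,n^{1-\rho}\qquad(n\le T/2).\tag{9}$$
At most one arm receives more than $T/2$ pulls. By (1), the regret is therefore at least
$$\frac\rho4M^{1-\rho}\Bigl(\sum_i\mathbb P(N_i(T)>M)-1\Bigr).$$
If the sum is at least $3K/4$, this is at least $\rho Q/16$.

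Otherwise, some arm $i$ has $\mathbb P(N_i(T)\le M)\ge1/4$. Increase $b_i$ by $\delta=1/(4\sqrt M)$. The Kullback–Leibler divergence between the two laws of its first $\lfloor M\rfloor$ cells is at most $M\delta^2/2=1/32$. By Pinsker's inequality, the event $\{N_i(T)\le M\}$ keeps probability at least $1/8$. The regret on the new instance is then at least $\delta(T-M)/8\ge Q/64$.

**Upper bound: extrapolation.** If $M\le4$, then $R^*(T)\le T\le2Q$. Assume $M>4$, so that $T>4K$. Below, sums and maxima over $n$ range over the powers of two in $[4,T]$.

We use the idea of Aitken's (1926) extrapolation. For a curve in the class, let
$$(x_0,x_1,x_2):=\bigl(\bar\mu(n/4),\bar\mu(n/2),\bar\mu(n)\bigr),\qquad u:=x_1-x_0,\qquad v:=x_2-x_1.$$
Put $\theta:=2^{-\alpha}\in[1/2,2^{-\rho}]$ and $k:=\log_2(4T/n)\ge2$. Then $u\ge0$, $v=\theta u$, and
$$\bar\mu(T)=x_0+u\,h(\theta),\qquad h(\theta):=\frac{1-\theta^k}{1-\theta}.$$
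Both $h$ and its derivative are bounded on $[1/2,2^{-\rho}]$, uniformly in $k$. For a second curve, marked by primes,
$$u'|\theta-\theta'|=|\theta u'-v'|\le|u-u'|+|v-v'|.$$
Hence $|\bar\mu(T)-\bar\mu'(T)|\lesssim\max_l|x_l-x'_l|$. So $\bar\mu(T)$ is a Lipschitz function of $(x_0,x_1,x_2)$, and it extends to $\mathbb R^3$ with the same Lipschitz constant.

Let $\hat m_i(n)$ be this function evaluated at the averages of the first $n/4$, $n/2$ and $n$ rewards of arm $i$. It is defined on the table whether or not these cells are read. The error $e_i(n):=|\hat m_i(n)-\bar\mu_i(T)|$ satisfies $\mathbb Ee_i(n)\lesssim n^{-1/2}$ and $\mathbb Ee_i(n)^4\lesssim n^{-2}$.

Let $i^*$ be optimal at horizon $T$, and define
$$Y:=\max_n\bigl[e_{i^*}(n)-\sqrt M/n\bigr]_+,\qquad\xi_i(n):=\bigl[e_i(n)-M^{-1/2}\bigr]_+.$$
As in the analysis of MOSS (Audibert and Bubeck, 2009), $Y$ measures the failure of optimism. Use $[x-y]_+\le\min\{x,x^4/y^3\}$ for $x\ge0$ and $y>0$. For $p\in\{1-\rho,1\}$, geometric summation gives
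$$\mathbb EY\lesssim\sum_{n\le M}\frac n{M^{3/2}}+\sum_{n>M}n^{-1/2}\lesssim M^{-1/2},\tag{10}$$
$$\mathbb E\sum_nn^p\xi_i(n)\lesssim\sum_{n\le M}n^{p-1/2}+\sum_{n>M}n^{p-2}M^{3/2}\lesssim M^{p-1/2}.\tag{11}$$

**Upper bound: the policy.** Let $n_i$ count the pulls of arm $i$ in the first two steps below. Play stops as soon as round $T$ is reached.

1. Pull every arm four times.
2. While $\sum_in_i^{1-\rho}<2Q$, select an arm maximizing $\hat m_i(n_i)+\sqrt M/n_i$ and pull it until its count doubles.
3. Among the arms with $n_i\ge M$, draw $I$ with probability proportional to $n_i^{1-\rho}$, and play it to the end.

If arm $i$ is selected in Step 2 at count $n$, its index is at least that of $i^*$, which is at least $m(T)-Y$. Therefore
$$\Delta_i(T)\le Y+M^{-1/2}+\sqrt M/n+\xi_i(n).\tag{12}$$
We now bound the terms of (1).

*Gaps in Steps 1 and 2.* Apply (12) at the last selection of each arm, after which its count at most doubles. Arms never selected contribute at most $4$ each. Thus
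$$\sum_in_i\Delta_i(T)\le4K+T(Y+M^{-1/2})+2K\sqrt M+2\sum_i\sum_nn\,\xi_i(n).$$
By (10), (11) and $K\sqrt M\le Q$, the expectation is $\lesssim Q$.

*Gap in Step 3.* Suppose that this step is reached. Arms with $n_i<M$ have total weight at most $KM^{1-\rho}=Q$, so the eligible arms have total weight at least $Q$. Each eligible arm was selected at count $n_i/2\ge M/2$. By (10)–(12),
$$\mathbb E\bigl[\Delta_I(T)\mathbf 1\{\text{Step 3 is reached}\}\bigr]\le\mathbb EY+\frac3{\sqrt M}+\frac1Q\sum_i\mathbb E\sum_n(2n)^{1-\rho}\xi_i(n)\lesssim M^{-1/2}.$$
This step therefore contributes $\lesssim T/\sqrt M=Q$.

*Deferred reward.* If Step 3 is not reached, let $I$ be any arm. The sum $\sum_in_i^{1-\rho}$ is at most $Q$ after Step 1, and each selection at most doubles it. It therefore never exceeds $4Q$. By (8), the arms $i\ne I$ contribute at most $4Q$ in total. Also by (8),
$$w_I(N_I(T),T)\le T^{-\rho}\bigl(T-N_I(T)\bigr)=T^{-\rho}\sum_{i\ne I}n_i\le\sum_{i\ne I}n_i^{1-\rho}\le4Q.$$
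Adding the three bounds gives $R^*(T)\lesssim Q$. ∎

## G Proof of Proposition 5.7

Suppose that a policy has regret at most $Ct^\beta$ on all these instances and at all horizons $t$, with $\beta<1-\rho$. Say that an arm *leads* at time $t$ if it has at least $3t/4$ pulls.

If neither arm leads, the less played arm has between $t/4$ and $t/2$ pulls. Inequality (9) does not depend on $b_i$, so (1) gives $\mathrm{reg}\ge\rho\,t^{1-\rho}/16$. By Markov's inequality, this event has probability at most $(16C/\rho)\,t^{\beta-1+\rho}$.

These bounds are summable over the powers of two. Hence there is a power of two $t_0$ such that, on every instance and with probability at least $7/8$, some arm leads at each of the times $t_0,2t_0,4t_0,\dots$. On this event the leader never changes, because an arm that leads at $t$ holds at least $3/8$ of the pulls at $2t$.

Take $b_1=b_2=1/2$. One arm, say arm 1, leads at $t_0$ with probability at least $7/16$. Increase $b_2$ by $\delta=1/(4\sqrt{t_0})$. By Pinsker's inequality, this probability falls by at most $1/8$. In the new instance, arm 1 therefore leads at all the times $2^kt_0$ with probability at least $7/16-1/8-1/8=3/16$.

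At these times $t$, the regret is at least $\frac3{16}\cdot\frac34\,\delta t$. This contradicts the assumed bound. ∎

## H Proof of Lemmas

**Lemma H.1 (Switching).** *Let $s=B_{j-1}<T\le B_j$. Let $Z$ be the set of the first $T$ cells that the copy in stage $j$ would read if run on the reward table. The cells read in real rounds $s+1,\dots,T$ belong to $Z$, and*
$$Reg_\nu(\pi^{\mathrm{rep}},T)\le Reg_\nu(\pi^+_{A_j},T)+Reg_\nu(\pi^{\mathrm{rep}},s)+s\Bigl(\max_i\mu_i(T)-m(s)\Bigr).$$
*For $s=0$, the last two terms are read as zero.*

*Proof.* The stored cells of each arm always form an initial segment. When the copy requests an unread cell $(i,n)$, it has already received $(i,1),\dots,(i,n-1)$, so the real pull reads exactly $(i,n)$. The copy thus receives $X_i(n)$ at its $n$-th request for arm $i$. Its trajectory is that of $\pi^+_{A_j}$ on the original table, and $\mathbb E\mu(Z)=V_\nu(\pi^+_{A_j},T)$.

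Let $O$ be the set of cells read in the first $s$ real rounds. The next $T-s$ real rounds read the first $T-s$ requested cells outside $O$. Call this set $Z'$. Since $|Z\setminus O|\ge T-s$, we have $Z'\subseteq Z$ and $|Z\setminus Z'|=s$. Every cell of $Z$ has mean at most $\max_i\mu_i(T)$, so
$$\mu(O)+\mu(Z')\ge\mu(O)+\mu(Z)-s\max_i\mu_i(T).$$
Take expectations and subtract from $T\,m(T)$, using $\mathbb E\mu(O)=s\,m(s)-Reg_\nu(\pi^{\mathrm{rep}},s)$. No independence between $O$ and $Z$ is needed. ∎

**Lemma H.2.** *Under Assumption 3.1, for $0\le u\le A$,*
$$\min\{u,A-u\}\,d_i(A)\le2\,w_i(u,A).$$

*Proof.* The cases $u=0$ and $u=A$ are trivial. For $n\ge1$,
$$\bar\mu_i(n+1)-\bar\mu_i(n)=\frac{d_i(n+1)}n=\frac1{n(n+1)}\sum_{l=1}^nl\,\gamma_i(l).$$
The last expression is half the average of $\gamma_i(1),\dots,\gamma_i(n)$ with weights $1,\dots,n$. By concavity, it is non-increasing in $n$. Hence, for $1\le u<A$,
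$$\bar\mu_i(A)-\bar\mu_i(u)\ge(A-u)\frac{d_i(A)}{A-1}.$$
Multiply by $u$ and use $u(A-u)\ge\frac A2\min\{u,A-u\}$. ∎

**Lemma H.3 (Stopping early).** *Under Assumption 3.1, every policy $\pi$ satisfies, for $t\le A$,*
$$Reg_\nu(\pi,t)\le3\,Reg_\nu(\pi,A)+3\,W_\nu(t,A).$$

*Proof.* Write $n_i=N_i(t)$ and $n'_i=N_i(A)$. Abbreviate $w_i(\cdot)=w_i(\cdot,A)$ and $d_i=d_i(A)$. Since $m(t)\le m(A)$ and $n_i\le n'_i$,
$$\mathrm{reg}(n)\le t\,m(A)-\sum_i\sum_{l\le n_i}\mu_i(l)\le\sum_i\bigl[n'_i\Delta_i(A)+w_i(n_i)\bigr].\tag{13}$$
Since $\mu_i(l)\le\mu_i(A)$ for $l\le A$, we also have
$$w_i(u)\le w_i(v)+(v-u)\,d_i\qquad(0\le u\le v\le A).\tag{14}$$

*Case 1: $t\ge A/2$.* The differences $n'_i-n_i$ sum to $A-t\le t$. By (14) and Lemma H.2,
$$\sum_iw_i(n_i)\le\sum_iw_i(n'_i)+(A-t)\max_id_i\le\sum_iw_i(n'_i)+2W_\nu(t,A).$$

*Case 2: $t<A/2$.* For an arm with $n'_i\le A/2$, the same two facts give $w_i(n_i)\le w_i(n'_i)+n'_id_i\le3w_i(n'_i)$. At most one arm has $n'_i>A/2$. For that arm, $n_i\le t$ gives $w_i(n_i)\le w_i(t)+t\,d_i\le3W_\nu(t,A)$.

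In both cases, (13) and (1) imply $\mathrm{reg}(n)\le3\,\mathrm{reg}(n')+3W_\nu(t,A)$. Take expectations. ∎

**Lemma H.4 (Running late).** *For $T\ge A$,*
$$Reg_\nu(\pi_A^+,T)\le\frac TA\Bigl(Reg_\nu(\pi_A,A)+W_\nu(A,T)\Bigr).$$

*Proof.* Let $I$ be the arm drawn after round $A$. Every later pull has mean at least $\bar\mu_I(N_I(A))$, whose expectation is $V_\nu(\pi_A,A)/A$. Hence $V_\nu(\pi_A^+,T)\ge(T/A)\,V_\nu(\pi_A,A)$, and
$$Reg_\nu(\pi_A^+,T)\le\frac TA\Bigl(Reg_\nu(\pi_A,A)+A\bigl(m(T)-m(A)\bigr)\Bigr).$$
Now apply (5). ∎
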